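# Pointwise Hamilton-Jacobi conditions for semialgebraic state-constrained control problems: uniqueness in the plane, an obstruction from dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the value function of a state-constrained control problem can be singled out, without any controllability assumption, by Hamilton-Jacobi conditions imposed point by point. We consider autonomous finite horizon problems with Lipschitz semialgebraic dynamics and running cost, convex velocity-cost sets, and a compact semialgebraic constraint set. In the plane the answer is always positive: one finite system of first order inequalities and trace conditions characterizes the value function for every horizon and every lower semicontinuous final cost. In each dimension $d\ge3$ we give a polynomial control-affine system on a box for which the answer is negative. Every pointwise system that is valid for all horizons and all closed targets has a spurious solution, which is wrong on an open set. This covers arbitrary Hamiltonians, jets of all orders and arbitrary locally finite stratifications. Local finiteness cannot be dropped: for Mayer problems, countably many first order inequalities suffice in every dimension.

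**Mathematics Subject Classification.** 49L25, 49L20, 35F21, 14P10.

**Keywords.** State constraints, Hamilton-Jacobi equations, semicontinuous solutions, strong invariance.

## 1. Introduction

Let $\mathcal K\subset\mathbb R^d$ be a compact set, and consider the control system
$$\dot y(s)=f(y(s),\alpha(s)),\qquad \alpha(s)\in\mathcal A. \tag{1.1}$$
Given a horizon $T$, a running cost $\ell$ and a final cost $\varphi$, the constrained value function is
$$\vartheta(t,x):=\inf\Big\{\int_t^T\ell(y,\alpha)\,ds+\varphi(y(T))\ \Big|\ y(t)=x,\ \ y(s)\in\mathcal K\ \ \forall s\in[t,T]\Big\}. \tag{1.2}$$
In the interior of $\mathcal K$ it solves $-u_t+\mathcal H(x,\nabla u)=0$, where $\mathcal H(x,p):=\max_{a\in\mathcal A}(-f(x,a)\cdot p-\ell(x,a))$. Since the work of Soner [19], a basic problem has been to find boundary conditions that make $\vartheta$ the only solution.

The known answers require some compatibility between $f$ and $\mathcal K$. Inward pointing conditions are used in [18, 19], and a higher order version in [10]. An outward pointing condition is used in [13, 14], within the theory of lower semicontinuous (l.s.c.) solutions of [5, 12]. Linear systems with convex constraints are treated in [15]. Following the study of stratified domains in [4, 8], the papers [16, 17] impose one inequality on each stratum of $\mathcal K$. They assume Lipschitz tangential dynamics and a form of controllability along the strata. The theory in [3] rests on controllability in the normal directions.

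Characterizations that need no compatibility are of another nature. They describe $\vartheta$ as the smallest supersolution, or through problems on enlarged sets [7], or through an unconstrained auxiliary problem with one more variable. The last approach is due to Altarovici, Bokanowski and Zidani [2]. In [2, Sect. 2.2] they identify the difficulty that their method avoids: it is not known how to express the backward dynamic programming principle by a Hamilton-Jacobi (HJ) inequality on $\mathcal K$.

The purpose of this paper is to decide whether that difficulty can be overcome. For autonomous semialgebraic problems with convex velocity-cost sets, the answer depends on the dimension.

- For $d=2$, a finite HJ system on $\mathcal K$ always characterizes $\vartheta$ (Theorem 3.2). The set $\mathcal K$ may have corners, cusps and one-dimensional parts, and no relation between $f$ and $\mathcal K$ is assumed. The new ingredient is a trace condition at finitely many points, obtained from a planar crossing argument.
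- For $d\ge3$, there is a polynomial system on a box that has no pointwise characterization valid for all horizons and all closed targets (Theorem 4.1). The Hamiltonians may be discontinuous and may depend globally on $(f,\mathcal K)$. Tests may be made from both sides, to any order, on any locally finite family of sets.

Thus a general theory must contain an ingredient that is not pointwise in $\vartheta$, such as the auxiliary problem of [2], or else use test sets that are not locally finite.

Section 2 gives the assumptions and defines pointwise systems. Section 3 treats the plane, and Section 4 the higher dimensions. Section 5 shows that countably many inequalities suffice for Mayer problems. Section 6 applies the planar theorem to the navigation problem of [2].

## 2. Problem formulation

### 2.1. Statement of the problem

Throughout, $\mathcal A$ and $\mathcal K$ are nonempty compact sets, and we assume:

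**(A1)** $f:\mathbb R^d\times\mathcal A\to\mathbb R^d$ and $\ell:\mathbb R^d\times\mathcal A\to\mathbb R$ are bounded, continuous, and Lipschitz in $x$ uniformly in $a$.

**(A2)** The set $F(x):=\{(f(x,a),\ell(x,a)):a\in\mathcal A\}$ is convex for every $x$.

Locally Lipschitz data are reduced to (A1) by a cut-off away from $\mathcal K$. The problem is called *semialgebraic* if moreover:

**(A3)** $\mathcal K$ and the graph of $F$ over $\mathcal K$ are semialgebraic sets.

The final cost $\varphi:\mathcal K\to\mathbb R\cup\{+\infty\}$ is l.s.c. A closed target corresponds to its indicator function, equal to $0$ on the target and to $+\infty$ elsewhere.

A *process* is a solution $(y,\alpha)$ of (1.1) on a compact interval. It is *admissible* if $y$ stays in $\mathcal K$. By (A2) and Filippov's lemma, a uniform limit of processes is a process, with the limiting cost. Hence $\vartheta$ is l.s.c., and the infimum in (1.2) is attained when it is finite.

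Functions on $(-\infty,T]\times\mathcal K$ take values in $\mathbb R\cup\{+\infty\}$ and are extended by $+\infty$ to $\mathbb R^{1+d}$. We write $\partial^-u$ for the Fréchet subdifferential, which is empty where $u=+\infty$.

### 2.2. Some properties of the value function

We use the following result from [9, Chap. 4, Sect. 6]. It is stated there with proximal subgradients, and the Fréchet form is equivalent.

**Lemma 2.1.** *Let $\Omega\subset\mathbb R^N$ be open and $\phi:\Omega\to\mathbb R\cup\{+\infty\}$ be l.s.c. Let $G$ be bounded and locally Lipschitz, with nonempty compact convex values.*

*(i) The inequality $\min_{w\in G(\xi)}w\cdot\pi\le0$ holds for all $\xi\in\Omega$ and $\pi\in\partial^-\phi(\xi)$ if and only if from each $\xi_0\in\Omega$ there starts a solution of $\dot\xi\in G(\xi)$ that satisfies $\phi(\xi)\le\phi(\xi_0)$ until it leaves $\Omega$.*

*(ii) The same inequality holds with $\max$ in place of $\min$ if and only if $\phi$ is nonincreasing along every solution in $\Omega$.*

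Consider the supersolution inequality
$$-\theta+\mathcal H(x,p)\ge0\qquad\forall (\theta,p)\in\partial^-u(t,x),\quad t<T,\ x\in\mathcal K, \tag{2.1}$$
and, for a process on $[t_1,t_2]$, the backward inequality
$$u(t_1,y(t_1))\le u(t_2,y(t_2))+\int_{t_1}^{t_2}\ell(y,\alpha)\,ds. \tag{2.2}$$

**Lemma 2.2.** *The function $\vartheta$ satisfies (2.1), and it satisfies (2.2) along every admissible process. Let $u$ be l.s.c. with $u(T,\cdot)=\varphi$. If $u$ satisfies (2.1), then $u\ge\vartheta$. If $u$ satisfies (2.2) along every admissible process, then $u\le\vartheta$.*

*Proof.* For (2.1), apply Lemma 2.1(i) on $\{t<T\}$ to $\phi(t,x,z)=u(t,x)+z$ and $G=\{1\}\times F$, and use lower semicontinuity at time $T$. The assertions on (2.2) follow from (1.2). □

The whole question is therefore how to express (2.2) infinitesimally.

### 2.3. Pointwise systems

A *probe* is a pair $(\psi,k)$, where $k\ge0$ is an integer and $\psi:\mathbb R^{1+d}\times(\mathbb R\cup\{+\infty\})\to\mathbb R$ is such that each $\psi(\cdot,z)$ is continuous and semialgebraic. For $S\subset\mathbb R^{1+d}$, the *jet of $u$ at $P$ along $S$* consists of $u(P)$ and of the numbers
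$$\liminf_{Q\to P,\ Q\in S\setminus\{P\}}\ \frac{\psi(Q,u(Q))}{|Q-P|^k}\in[-\infty,+\infty], \tag{2.3}$$
one for each probe. The lower limit is $+\infty$ if $S$ does not accumulate at $P$.

The jet determines the usual infinitesimal data of $u|_S$ at $P$:

- The probes $\psi=\pm\arctan z$, $k=0$, give the lower and upper limits.
- Truncations of $\pm(z-\pi(Q))$, with $\pi$ a polynomial, give the subjets and superjets of every order.
- Truncated distances to cones give the contingent derivatives.

**Definition 2.3.** A *pointwise system* consists of a locally finite family of subsets of $\mathbb R^{1+d}$, called *test sets*, and of two rules at each point $P$, an ordinary one and a terminal one. Each rule accepts or rejects a function according to its jets at $P$ along the test sets.

A *solution* for the data $(T,\varphi)$ is an l.s.c. function $u$ on $(-\infty,T]\times\mathcal K$ with $u(T,\cdot)=\varphi$ that is accepted by the ordinary rules where $t<T$ and by the terminal rules where $t=T$.

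No regularity is required of the test sets or of the rules. They may depend on $(f,\ell,\mathcal K)$ in any way. As for any evolution equation, they do not depend on $(T,\varphi)$. The notions of solution in [5, 12–14, 16–19] are of this form, and remain so if their Hamiltonians are changed.

## 3. Characterization in the plane

In this section $d=2$ and (A1)–(A3) hold.

### 3.1. Main result

For a submanifold $M\subset\mathcal K$ and $x\in M$, set
$$F_M(x):=F(x)\cap(T_xM\times\mathbb R),\qquad \mathcal H_M(x,p):=\max_{(w,c)\in F_M(x)}(-w\cdot p-c),$$
with $\max\emptyset=-\infty$. Let $u_M$ be equal to $u$ on $\mathbb R\times M$ and to $+\infty$ elsewhere.

**Lemma 3.1.** *There is a finite set $V\subset\partial\mathcal K$ of vertices such that $\partial\mathcal K\setminus V$ is a finite disjoint union of smooth open arcs, called edges, with the following properties.*

*(i) Near each point of an edge $M$, either $\mathcal K=M$, or $\mathcal K=\{h\ge0\}$ and $M=\{h=0\}$ with $h$ smooth and $\nabla h\ne0$. The same case occurs all along $M$. In the second case, the inequality $\min_a\nabla h\cdot f(x,a)<0$ holds either at every point of $M$, and then $M$ is called* outward, *or at none.*

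*(ii) On each edge, $F_M$ is either everywhere empty, or nonempty and locally Lipschitz.*

*(iii) For some $r_0>0$ the discs $\bar B(v,r_0)$, $v\in V$, are disjoint. Each has a self-homeomorphism that preserves the distance to $v$ and maps $\mathcal K\cap\bar B(v,r_0)$ onto a cone over finitely many points and closed proper arcs of the circle.*

*Proof.* The set $\partial\mathcal K$ is semialgebraic of dimension at most one. The conditions in (i), and the emptiness of $F_M$, are semialgebraic, so they are constant along edges after a finite subdivision. A bounded semialgebraic map from an interval to nonempty compact sets is locally Lipschitz outside a finite set [11]. This gives (ii). Property (iii) is the local conic structure theorem [6, Thm. 9.3.6]. The full circle does not occur because $v\in\partial\mathcal K$. □

The preimages of the cones over the individual points and arcs in (iii) are the *sectors* at $v$. A sector $\Sigma$ is a curve or a topological triangle. We denote by $M_1,M_2$ its two sides issuing from $v$, with $v$ removed. For a curve, $M_1=M_2=\Sigma\setminus\{v\}$.

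**Theorem 3.2.** *Let $d=2$ and assume (A1)–(A3). In each sector at each vertex $v$, one can choose at most two sequences $\Gamma$ of points different from $v$ and converging to $v$, called gates, with the following property.*

*For every $T$ and every l.s.c. $\varphi$, the value function is the unique l.s.c. function $u$ with $u(T,\cdot)=\varphi$ that satisfies (2.1) and, for all $t\le T$, the following conditions.*

*(a) If $M$ is $\operatorname{int}\mathcal K$, a non-outward edge or a vertex, then*
$$-\theta+\mathcal H_M(x,p)\le0\qquad\forall x\in M,\ (\theta,p)\in\partial^-u_M(t,x).$$

*(b) If $x$ lies on an outward edge, then*
$$u(t,x)=\liminf_{s\to t,\ \operatorname{int}\mathcal K\ni x'\to x}u(s,x').$$

*(c) If $\Gamma$ is a gate at $v$, then*
$$u(t,v)=\liminf_{s\to t,\ \Gamma\ni x'\to v}u(s,x').$$

These conditions form a pointwise system with finitely many test sets. Conditions of type (a) and (b) come from [17] and [14] respectively. The main point is that finitely many conditions of type (c) account for all the ways of reaching a vertex.

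### 3.2. Processes that avoid the vertices

Let $u$ be l.s.c. Apply Lemma 2.1(ii), in a chart of $M$, to $u+z$ and $G=-(\{1\}\times F_M)$. It shows that (a) on $M$ is equivalent to (2.2) for all processes lying in $M$.

We shall also use the following consequence of lower semicontinuity:
$$\text{if (2.2) holds on }[t',t_2]\text{ for every }t'\in(t_1,t_2),\text{ then it holds on }[t_1,t_2]. \tag{3.1}$$

The next lemma is a local form of the approximation argument of [14, 19].

**Lemma 3.3.** *Let $u$ be l.s.c. and satisfy (a) in $\operatorname{int}\mathcal K$. Let $h$ be $C^2$ near $\bar x$, with $\{h\ge0\}\subset\mathcal K$ there, and suppose that $\nabla h(\bar x)\cdot f(\bar x,a^*)<0$ for some $a^*\in\mathcal A$. Then there are $s_0>0$ and a neighborhood $U$ of $\bar x$ such that*
$$u(t_1,y(t_1))\le\liminf_{(s,x)\to(t_2,y(t_2)),\ h(x)>0}u(s,x)+\int_{t_1}^{t_2}\ell(y,\alpha)\,ds$$
*for every process in $U\cap\{h\ge0\}$ with $t_2-t_1\le s_0$ and $h(y(t_2))=0$.*

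*Proof.* For small $U$ and $s_0$, all the curves below stay in a region where $\nabla h\cdot f(\cdot,a^*)\le-\kappa<0$. Let $(t^n,x^n)$ realize the lower limit. Put $\delta_n=|x^n-y(t_2)|$, $\eta_n=\sqrt{\delta_n}$, $\tau=t_2-t_1$ and $Y(s)=y(t_2-s)$. On $[0,\tau]$, solve
$$\dot Y_n=-(1-\eta_n)f(Y_n,\alpha(t_2-s))-\eta_nf(Y_n,a^*),\qquad Y_n(0)=x^n.$$
Gronwall's lemma gives $|Y_n(s)-Y(s)|\le C(\delta_n+\eta_ns)$. Since $h(Y(0))=0$, it follows that
$$h(Y_n(s))\ge h(x^n)+(1-\eta_n)h(Y(s))+\kappa\eta_ns-C's(\delta_n+\eta_ns).$$
The right side is positive if $s_0\le\kappa/(2C')$ and $n$ is large.

By (A2), the time reversal of $Y_n$ is a process whose running cost is the corresponding convex combination. It lies in $\operatorname{int}\mathcal K$, so (2.2) holds for it on $[t^n-\tau,t^n]$. Let $n\to\infty$ and use lower semicontinuity. □

**Lemma 3.4.** *If $u$ is l.s.c. and satisfies (a) and (b), then (2.2) holds along every admissible process that avoids $V$.*

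*Proof.* By compactness, it suffices to treat short processes near a given point of $\mathcal K\setminus V$. Interior points are covered by (a).

Near an edge $M$, split the process at its last visit to $M$, if there is one. The part after that visit is covered by (a) and (3.1). If $M$ is outward, the part before it is covered by Lemma 3.3 and (b).

If $M$ is not outward, the part before the last visit lies in $M$, so (a) applies. This is clear when $\mathcal K=M$ locally. Otherwise $\nabla h\cdot f\ge-Ch$ in $\mathcal K$ near the point. Then $e^{Ct}h(y(t))$ is nonnegative and nondecreasing, so it vanishes up to the last visit. □

### 3.3. Construction of the gates

The *signature* of a process on $[t_1,t_2]$ is
$$\sigma(y):=\Big(y(t_1),\ t_2-t_1,\ \int_{t_1}^{t_2}\ell(y,\alpha)\,ds\Big)\in\mathbb R^4.$$
For $p\in\mathcal K\setminus V$, let $R(p)$ be the set of signatures of the admissible processes that avoid $V$ and end at $p$.

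Fix a vertex $v$ and a sector $\Sigma$ at $v$, and put $\Sigma^*:=(\Sigma\cap B(v,r_0))\setminus\{v\}$. An *arrival* is a process on some interval $[-\tau,0]$, $\tau>0$, with $y(0)=v$ and $y(s)\in\Sigma^*$ for $s<0$. Its *tails* are its restrictions to $[-\tau',0]$, $0<\tau'\le\tau$. Note that $y(-s_n)\to v$ implies $s_n\to0$.

For $i=1,2$, let $\mathcal Y_i$ be the set of arrivals $(y,\alpha)$ for which there are $s_n\to0$ and processes $(y_n,\alpha)$ on $[-\tau,-s_n]$, with the same control, such that
$$y_n\text{ lies in }\Sigma^*,\qquad \sup|y_n-y|\to0,\qquad y_n(-s_n)\in M_i. \tag{3.2}$$

**Lemma 3.5.** *Every arrival has a tail in $\mathcal Y_1\cup\mathcal Y_2$.*

*Proof.* If $y$ meets $M_1\cup M_2$ at times arbitrarily close to $0$, take for $y_n$ restrictions of $y$. Otherwise pass to a tail that lies in the interior of $\Sigma$ for $s<0$.

Let $\Phi_{s',s}$ be the flow of $\dot x=f(x,\alpha(\cdot))$ in $\mathbb R^2$, from time $s$ to time $s'$. The set $\{\Phi_{0,s}(v):-\tau\le s\le0\}$ is a Lipschitz curve, so it has empty interior. Since $v\in\partial\mathcal K$, we can choose points $z_n\to v$ outside $\mathcal K$ and outside this curve.

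The trajectories $y_n(s):=\Phi_{s,0}(z_n)$ avoid $v$ and converge uniformly to $y$. For large $n$ they stay in $B(v,r_0)$, start in the interior of $\Sigma$ and end outside $\Sigma$. They therefore first reach $\partial\Sigma$ at a point of $M_1\cup M_2$, at a time $-s_n$. Uniform convergence gives $s_n\to0$. Along a subsequence the side is always the same. □

**Lemma 3.6.** *Every nonempty finite subset of $\mathcal Y_i$ contains an element $y^*$ such that, for each $y$ in the subset,*
$$\operatorname{dist}\big(\sigma(y),R(y^*(-s))\big)\to0\qquad\text{as }s\downarrow0. \tag{3.3}$$

*Proof.* It suffices to find admissible processes avoiding $V$ whose signatures tend to $\sigma(y)$ and which end at points $y^*(-b_n)$, with $0<b_n\to0$. Indeed, such a process can be continued along $y^*$ up to $y^*(-s)$, for any $s\in(0,b_n)$, and this changes its signature by $O(b_n)$.

Call two arrivals *linked* if their images have common points in $\Sigma^*$ arbitrarily close to $v$. If $y$ is linked to $y^*$, restrictions of $y$ provide the required processes. When $\Sigma$ is a curve, any two arrivals are linked. So assume that $\Sigma$ is a triangle.

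Choose $r>0$ so small that all the given arrivals start outside $\bar B(v,r)$, and that unlinked ones have no common point in $\bar B(v,r)$ other than $v$. The set $\Sigma_r:=\Sigma\cap\bar B(v,r)$ is a closed topological disc, bounded by two sides and a circular arc. Each arrival has a last position on this arc. Let $y^*$ be one whose last position $A^*$ is nearest to $M_i$ along the arc.

Let $y$ be unlinked to $y^*$, with last position $A\ne A^*$. Take $y_n$ as in (3.2), and put $q_n=y_n(-s_n)$. For large $n$, the points
$$v,\quad q_n,\quad A^*,\quad A$$
are distinct and lie in this cyclic order on $\partial\Sigma_r$. Hence every path in $\Sigma_r$ from $A$ to $q_n$ meets the final part of $y^*$, which joins $A^*$ to $v$.

Fix a time $-s'<0$ later than the last visit of $y$ to the arc. Consider the path that follows $y$ from $A$ to $y(-s')$, then goes to $y_n(-s')$ by a path in $\Sigma_r$ of diameter $o(1)$, and then follows $y_n$ to $q_n$. For large $n$ it lies in $\Sigma_r$, and its first two portions miss $y^*$. Consequently
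$$y_n(-a_n)=y^*(-b_n)\in\Sigma_r$$
for some $a_n,b_n$, and $b_n>0$ because $y_n$ avoids $v$.

Every cluster point of these intersections belongs to the images of both $y$ and $y^*$, so it equals $v$. Thus $a_n,b_n\to0$. The restrictions of $y_n$ to $[-\tau,-a_n]$ are the required processes. □

Suppose that $\mathcal Y_i\ne\emptyset$. Choose $y^1,y^2,\dots\in\mathcal Y_i$ whose signatures are dense in $\sigma(\mathcal Y_i)$. Apply Lemma 3.6 to $y^1,\dots,y^n$, and pick $p_n=y^*(-s)$, with $0<s\le1/n$, such that $\operatorname{dist}(\sigma(y^j),R(p_n))\le1/n$ for all $j\le n$.

The gate associated with $\mathcal Y_i$ is $\Gamma=(p_n)$. It depends only on $(f,\ell,\mathcal K)$, and it has two properties:
$$p_n\ne v\text{ can be steered admissibly to }v\text{ in time at most }1/n, \tag{3.4}$$
$$\operatorname{dist}(\sigma(y),R(p_n))\to0\quad\text{for every }y\in\mathcal Y_i. \tag{3.5}$$

### 3.4. Proof of Theorem 3.2

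The value function satisfies (2.1) and (2.2), hence (a). A point of an outward edge is the end point of arbitrarily short admissible processes coming from the interior. So (2.2) and lower semicontinuity give (b). In the same way, (3.4) gives (c).

Conversely, let $u$ satisfy the conditions of the theorem. By Lemma 2.2, it remains to prove (2.2) along every admissible process.

*Step 1: arrivals.* Let $y\in\mathcal Y_i$ have signature $(x,\tau,c)$, and let $t\le T$. By (c), there are $t^k\to t$ and $n_k\to\infty$ with $u(t^k,p_{n_k})\to u(t,v)$. By (3.5), there are $(x^k,\tau^k,c^k)\in R(p_{n_k})$ converging to $(x,\tau,c)$. The system is autonomous, so Lemma 3.4 gives
$$u(t^k-\tau^k,x^k)\le u(t^k,p_{n_k})+c^k.$$
In the limit, $u(t-\tau,x)\le u(t,v)+c$.

Combining this with Lemmas 3.4 and 3.5 and with (3.1), we obtain (2.2) for every admissible process that avoids $V$ on the open interval $(t_1,t_2)$.

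*Step 2: short loops.* As in problems on networks [1, 17], we compare short loops with resting at the vertex. Put $\ell_v:=\min\{c:(0,c)\in F(v)\}$, with $\min\emptyset=+\infty$.

If a process goes from $v$ to $v$ in time $\tau>0$ with cost $c$, then $(0,c/\tau)$ lies within $O(\tau)$ of the convex set $F(v)$. Fix $\varepsilon>0$. By compactness there is $\delta>0$ such that $\tau\le\delta$ implies $\ell_v<\infty$ and $c\ge(\ell_v-\varepsilon)\tau$. For such a loop, (a) at $v$ gives
$$u(t-\tau,v)\le u(t,v)+\ell_v\tau\le u(t,v)+c+\varepsilon\tau. \tag{3.6}$$

*Step 3: conclusion.* After a finite subdivision, we may assume that the process meets only one vertex $v$. Step 1 applies before the first visit and after the last one, so we may also assume $y(t_1)=y(t_2)=v$.

The set $Z=\{t:y(t)=v\}$ is closed. Given $t\in Z$ with $t+\delta<t_2$, put
$$t'=\max(Z\cap[t,t+\delta]),\qquad t''=\min(Z\cap[t+\delta,t_2]).$$
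Starting from $t_1$ and repeating from $t''$, we divide $[t_1,t_2]$ into finitely many intervals with end points in $Z$. Each has length at most $\delta$ or has no interior point in $Z$.

Apply (3.6) to the intervals of the first kind and Step 1 to the others. The sum is (2.2) with an error of at most $\varepsilon(t_2-t_1)$. Let $\varepsilon\to0$. □

**Remark 3.7.** In general the gates are obtained by selection and not by a formula. They are explicit in the following situation. Suppose that $h$ satisfies the assumptions of Lemma 3.3 at $v$, that $h(v)=0$, and that every arrival at $v$ has a tail in $\{h\ge0\}$. Then all the gates at $v$ may be replaced by the single set $\{h>0\}$. Indeed, $\vartheta$ satisfies the resulting condition thanks to the control $a^*$, and Lemma 3.3 replaces the use of (3.5) in Step 1.

## 4. Dimension three and higher

### 4.1. Main result

Let $d\ge3$ and $\ell=0$. The control set is the compact convex set
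$$\mathcal A:=\{(a,a',b)\in\mathbb R\times\mathbb R\times\mathbb R^d:\ a^2\le a'\le1,\ |b|\le1\}.$$
Near $\mathcal K$, the dynamics are
$$f(x,a,a',b):=-e_1+a\,e_2+(1-x_1)\,q\,e_3+x_3\,b, \tag{4.1}$$
where
$$q:=x_1^4a'+2x_1^2x_2a+x_2^2=(x_1^2a+x_2)^2+x_1^4(a'-a^2)\ge0.$$
They are polynomial in the state and affine in the control. The constraint is any compact set with
$$[-2,2]^2\times[0,\tfrac14]\times[-1,1]^{d-3}\subset\mathcal K\subset\{0\le x_3\le\tfrac12\}. \tag{4.2}$$
One may take the box itself, and then (A1)–(A3) hold. One may also take a convex body with $C^\infty$ boundary.

**Theorem 4.1.** *Consider the problem (4.1)–(4.2). Suppose that a pointwise system is solved by the value function for every horizon and every closed target. Then, for the target $\{-e_1\}$ and all but countably many horizons $T$, the system has a solution $u$ such that:*

*(i) $u=\vartheta$ for $t\ge T-1$;*

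*(ii) $\vartheta=0$ and $u=+\infty$ on a nonempty open subset of $\mathbb R\times\operatorname{int}\mathcal K$.*

The constraint forces certain boundary trajectories to solve the classical singular equation $r^2\,dx_2/dr=x_2$, where $r=x_1$. Its solutions $ce^{-1/r}$ all reach the origin, with contact of infinite order. We shall delete a band of them without changing any jet at the point where they meet.

### 4.2. The reachable set

Along admissible trajectories, $-\frac32\le\dot x_1\le-\frac12$. Define
$$\lambda(t,x):=t+x_1,\qquad c(x):=x_2e^{1/x_1}\quad(x_1>0).$$

**Lemma 4.2.** *Suppose that an admissible trajectory lies in $\{x_1\le1\}$ and ends in $\{x_3=0\}$. Then along it $x_3\equiv0$, the functions $\lambda,x_4,\dots,x_d$ are constant, and $x_1^2\dot x_2+x_2=0$ a.e. In particular, $c$ is constant while $x_1>0$.*

*Proof.* We have $\dot x_3\ge-x_3$. So $e^tx_3$ is nonnegative and nondecreasing, and it ends at $0$. Hence $x_3\equiv0$. It follows that $\dot x_1=-1$, $\dot x_2=a$, $\dot x_j=0$ for $j\ge4$, and $q=0$ a.e. □

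Fix $T$, and put $\bar t:=T-1$ and $P:=(\bar t,0)$. Let $\mathcal R=\{\vartheta=0\}$ be the set of points $(t,x)$ from which $-e_1$ can be reached admissibly at time $T$. It is compact, because $\dot x_1\le-\frac12$ bounds the duration of admissible processes.

By Lemma 4.2, on $\mathcal R\cap\{x_1\le1\}$ we have $\lambda=\bar t$ and $x_3=\dots=x_d=0$. Moreover, $\mathcal R\cap\{x_1\le0\}$ is the segment from $P$ to $(T,-e_1)$.

For an open interval $I\subset(0,1)$, define the band
$$G_I:=\{(\bar t-r,\ re_1+ce^{-1/r}e_2):\ 0<r\le1,\ c\in I\}.$$
It is contained in $\mathcal R$. To see this, use $a=-ce^{-1/x_1}/x_1^2$, $a'=a^2$, $b=0$ while $x_1>0$, and the zero control afterwards. This control is allowed because $|a|\le4e^{-2}<1$.

The band is relatively open in $\mathcal R\cap\{x_1\le1\}$. Hence
$$C_0:=(\mathcal R\cap\{x_1\le1\})\setminus G_I$$
is compact. Let $C$ be the union of $C_0$ with the set of points from which $C_0\cap\{x_1=1\}$ can be reached admissibly. Then $C$ is a compact subset of $\mathcal R$, and $C\cap\{x_1\le1\}=C_0$. Let $u_I$ be the indicator function of $C$.

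**Lemma 4.3.** *The function $u_I$ has properties (i) and (ii) of Theorem 4.1. Near each point $Q_0=(t_0,x^0)\ne P$ with $t_0<T$, it coincides with the value function for some closed target and some horizon $T'>t_0$.*

*Proof.* Property (i) holds because every point of $\mathcal R\setminus C$ has $x_1>0$, hence $t<\bar t$.

For (ii), take $Q_1\in G_I$ with $x_1=1$. It has a neighborhood $U$ disjoint from $C$. Run the control $(0,1,0)$ backward from $Q_1$ for a short time. Then $x_1>1$ and $q>0$, so $x_3$ becomes positive. We obtain a point $Q_2\in\mathcal R\cap U$ whose state is interior to $\mathcal K$.

Near that state, the velocity sets contain a fixed open ball, because of the term $x_3b$. All short straight segments that end at $Q_2$ with a velocity in this ball are therefore admissible. Their initial points fill an open subset of $\mathcal R\cap U$. This proves (ii).

We turn to the last assertion. If $Q_0\notin C$, use the empty target. If $x^0_1<0$, use $\vartheta$. Since $P$ is the only point of $C$ with $x_1=0$, there remains the case $Q_0\in C$, $x_1^0>0$.

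Lemma 4.2 and the definition of $C$ give two facts. First, from each point of $C$ some admissible trajectory stays in $C$ until time $T$. Second, an admissible trajectory that ends in $C\cap\{x_1>0\}$ lies entirely in $C$.

Take $T'=t_0+x_1^0/3$. Admissible trajectories starting near $Q_0$ keep $x_1>0$ until time $T'$. By the two facts, $C$ coincides near $Q_0$ with the set of points that can reach the closed target $\{x:(T',x)\in C\}$ at time $T'$. □

### 4.3. Proof of Theorem 4.1

By Lemma 4.3, the function $u_I$ is accepted at every point other than $P$. We choose $T$ and $I$ so that $u_I$ and $\vartheta$ have the same jets at $P$ along all test sets.

*Step 1: flat sequences.* Let $\gamma(r):=(\bar t-r,re_1)$. Call a sequence $(Q_n)$ *flat* if
$$|Q_n-\gamma(r_n)|\le2e^{-1/r_n}\qquad\text{for some }0<r_n\to0.$$
Every sequence in a band that converges to $P$ is flat.

Let $\psi$ be continuous and semialgebraic, and let $k\ge0$. By the Łojasiewicz inequality [6, Sect. 2.6], $\psi$ is Hölder continuous near $P$. So along a flat sequence,
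$$\psi(Q_n)=\psi(\gamma(r_n))+o(r_n^k),\qquad |Q_n-P|/r_n\to\sqrt2.$$
The semialgebraic function $\psi(\gamma(r))/r^k$ has a limit in $[-\infty,+\infty]$ as $r\downarrow0$. Hence $\psi(Q_n)/|Q_n-P|^k$ has a limit, and this limit is the same for all flat sequences.

*Step 2: choice of the horizon.* Call a number $\mu$ *exceptional* if $\lambda(S\cap U)=\{\mu\}$ for some test set $S$ and some open ball $U$ with rational center and radius. A locally finite family has countably many nonempty members, so there are countably many exceptional numbers.

Take any $T$ for which $\bar t$ is not exceptional. Then each point of a test set $S$ at which $\lambda=\bar t$ is a limit of points of $S$ at which $\lambda\ne\bar t$.

*Step 3: choice of the band.* Only finitely many test sets, say $m$, accumulate at $P$. Take $m+1$ disjoint open intervals in $(0,1)$. Say that $S$ *sees* an interval $I$ if $S\cap G_I$ accumulates at $P$.

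For each test set that sees exactly one of the intervals, discard that interval. At least one interval $I$ remains. Every test set that sees $I$ also sees another interval $I'$.

*Step 4: equality of the jets.* Near $P$, the functions $u_I$ and $\vartheta$ differ only on $G_I$, where $u_I=+\infty$ and $\vartheta=0$. If $S$ does not see $I$, their jets along $S$ are equal.

Suppose that $S$ sees $I$. We claim that $S\setminus G_I$ contains two flat sequences, one on which both functions vanish and one on which both are infinite.

The first is found in $S\cap G_{I'}$. For the second, take $Q_n\in S\cap G_I$ tending to $P$, with $x_1$-coordinates $r_n$. By Step 2, there is $Q_n'\in S$ within $e^{-1/r_n}$ of $Q_n$ such that $\lambda(Q_n')\ne\bar t$. The sequence $(Q_n')$ is flat, and $Q_n'\notin\mathcal R$ for large $n$. This proves the claim.

Now fix a probe $(\psi,k)$, and apply Step 1 to $\psi(\cdot,0)$ and to $\psi(\cdot,+\infty)$. For each of the functions $u_I$ and $\vartheta$, the limit of the quotient in (2.3) along $S\cap G_I$ is also attained along one of the two sequences in $S\setminus G_I$. Both lower limits can therefore be computed on $S\setminus G_I$, where the functions agree near $P$.

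Finally, $u_I(P)=\vartheta(P)=0$. So $u_I$ is accepted at $P$. □

### 4.4. A particular case: smooth final costs

Theorem 4.1 requires the system to be valid for closed targets. This requirement can be removed for systems that *test from below*, that is, whose rules use only probes nondecreasing in $z$. Subjets, lower contingent derivatives and lower traces are of this kind, and so are all the conditions in Theorem 3.2.

**Proposition 4.4.** *Let $d=3$, let $f$ be given by (4.1), and let $\ell=0$ and $\mathcal K=[-2,2]^2\times\{0\}$. Consider a pointwise system that tests from below on finitely many sets of the form $\mathbb R\times S$. Suppose that it is solved by the value function for every horizon and every $C^\infty$ final cost. Then for $\varphi=0$ and every $T$, it has a solution $u\ne\vartheta$ that is finite exactly where $\vartheta$ is.*

*Proof.* Here $x_3\equiv0$, so the conclusions of Lemma 4.2 hold for all admissible trajectories. Put
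$$E_I:=\{(r,ce^{-1/r},0):0<r\le2,\ c\in I\}.$$
Then $\vartheta(t,x)=0$ whenever $x\in E_{(0,1)}$, $t\le T$ and $\lambda(t,x)>T-2$.

Choose $I$ as in Step 3, where now $S$ sees $I$ if $S\cap E_I$ accumulates at $0$. Take nonzero, nonnegative functions $\beta\in C_c^\infty(I)$ and $\chi\in C_c^\infty(T-2,T-1)$. Set
$$u:=\vartheta+\chi(\lambda)\beta(c)\quad\text{on }\mathbb R\times E_I,\qquad u:=\vartheta\quad\text{elsewhere}.$$
This function is l.s.c., and $u=\vartheta$ for $t\ge T-1$.

Near a point of the support of the added term with $x_1>0$, admissible trajectories exist and are unique, and $u$ is smooth on $\mathbb R\times\mathcal K$ and constant along them. So $u$ agrees there with a value function for a short horizon and a smooth final cost.

The other points of the support have the form $P=(\bar t,0)$ with $\bar t\in\operatorname{supp}\chi$. Fix a probe. If $E\subset E_{(0,1)}$ accumulates at $0$, the lower limit of $\psi(Q,0)/|Q-P|^k$ along $\mathbb R\times E$ equals
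$$\mu:=\lim_{\varepsilon\downarrow0}\ \lim_{r\downarrow0}\ \min_{|t-\bar t|\le\varepsilon}\frac{\psi((t,re_1),0)}{|(t,re_1)-P|^k}.$$
Indeed, the coordinate $x_2$ is negligible as in Step 1, and the minimum is semialgebraic in $r$, so the inner limit exists. In particular $\mu$ does not depend on $E$.

If $S$ does not see $I$, then $u=\vartheta$ on $\mathbb R\times S$ near $P$. Suppose that $S$ sees $I$. Since $\psi$ is nondecreasing in $z$, the lower limits (2.3) of $u$ and $\vartheta$ along $\mathbb R\times(S\cap E_I)$ are at least $\mu$. Along $\mathbb R\times(S\cap E_{I'})$, both equal $\mu$. So both lower limits along $\mathbb R\times S$ can be computed outside $\mathbb R\times E_I$, where $u=\vartheta$. □

**Remark 4.5.** The set $\mathcal K$ in Proposition 4.4 is two-dimensional, so it is the dimension of the ambient space that matters in Theorem 3.2. We leave one case undecided: systems that test from both sides and are required to be valid only for continuous final costs.

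## 5. Countably many inequalities

The local finiteness in Definition 2.3 cannot be weakened to countability. In this section $d$ is arbitrary, $\ell=0$, and (A3) is not assumed.

Let $B\subset\mathbb R^{1+d}$ be a closed ball. Denote by $S_B$ the set of points that can be reached admissibly from $B\cap(\mathbb R\times\mathcal K)$. It is closed, by compactness of trajectories, and it does not depend on $(T,\varphi)$. Let $u^B$ be equal to $u$ on $S_B$ and to $+\infty$ elsewhere.

**Theorem 5.1.** *Assume (A1), (A2) and $\ell=0$. Then $\vartheta$ is the unique l.s.c. function $u$ with $u(T,\cdot)=\varphi$ that satisfies (2.1) and, for every closed ball $B$ with rational center and radius,*
$$\theta+\mathcal H(x,-p)\ge0\qquad\forall(\theta,p)\in\partial^-u^B(t,x),\quad (t,x)\in S_B\setminus B,\ t\le T. \tag{5.1}$$

*Proof.* Condition (5.1) is the inequality of Lemma 2.1(i) for $u^B$ and the reversed dynamics, on the complement of $B$.

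Each point of $S_B\setminus B$ is the end point of an admissible trajectory coming from $B$. This trajectory lies in $S_B$, and $\vartheta$ does not increase when it is followed backward. Hence $\vartheta$ satisfies (5.1).

Conversely, let $u$ be a solution. Lemma 2.2 gives $u\ge\vartheta$. Suppose that $\vartheta(t,x)<\infty$, and let $x'$ be the end point of an optimal trajectory. For every rational ball $B$ containing $(t,x)$, we have
$$u^B(T,x')=\varphi(x')=\vartheta(t,x).$$
By Lemma 2.1(i), some backward trajectory from $(T,x')$ satisfies $u^B\le\vartheta(t,x)$ until it meets $B$. It must meet $B$, because the time coordinate is bounded below on $S_B$. Lower semicontinuity gives $\min_Bu\le\vartheta(t,x)$. Letting $B$ shrink to $(t,x)$, we obtain $u(t,x)\le\vartheta(t,x)$. □

## 6. Example

We return to the Zermelo problem with fuel cost of [2, Sect. 6], restricted to the rectangle $[-3,2]\times[-2,2]$. After a convexification that does not change the value, it reads
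$$\dot y=\big(2-\tfrac12y_2^2\big)e_1+w,\qquad \ell=m,\qquad |w|\le m\le1.$$
The set $\mathcal K$ is the rectangle minus two open rectangular obstacles. Assumptions (A1)–(A3) hold, so Theorem 3.2 characterizes the minimal fuel consumption in the original variables.

We write out the conditions on the square obstacle $(-0.9,-0.1)\times(0.1,0.9)$. Near it, every velocity has a positive first component. The inward pointing condition therefore fails on the upstream side, and the outward pointing condition fails on the downstream side.

The upstream, upper and lower sides are outward edges, so they carry condition (b). The downstream side has no tangential velocity, so only (2.1) is imposed there.

At the four corners, (a) is void because the boat cannot rest. Every arrival at a corner comes from the left, so Remark 3.7 applies. The gate is $\{x_1<-0.9\}$ at both upstream corners, $\{x_2>0.9\}$ at the upper downstream corner, and $\{x_2<0.1\}$ at the lower one.

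## References[1] Y. Achdou, F. Camilli, A. Cutrì and N. Tchou, Hamilton-Jacobi equations constrained on networks. *NoDEA* **20** (2013) 413–445.

[2] A. Altarovici, O. Bokanowski and H. Zidani, A general Hamilton-Jacobi framework for non-linear state-constrained control problems. *ESAIM: COCV* **19** (2013) 337–357.

[3] G. Barles and E. Chasseigne, *On Modern Approaches of Hamilton-Jacobi Equations and Control Problems with Discontinuities*. Birkhäuser (2024).

[4] R.C. Barnard and P.R. Wolenski, Flow invariance on stratified domains. *Set-Valued Var. Anal.* **21** (2013) 377–403.

[5] E.N. Barron and R. Jensen, Semicontinuous viscosity solutions for Hamilton-Jacobi equations with convex Hamiltonians. *Commun. Partial Differ. Equ.* **15** (1990) 1713–1742.

[6] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer (1998).

[7] O. Bokanowski, N. Forcadel and H. Zidani, Deterministic state-constrained optimal control problems without controllability assumptions. *ESAIM: COCV* **17** (2011) 995–1015.

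[8] A. Bressan and Y. Hong, Optimal control problems on stratified domains. *Netw. Heterog. Media* **2** (2007) 313–331.

[9] F. Clarke, Y.S. Ledyaev, R. Stern and P. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer (1998).

[10] G. Colombo, N.T. Khalil and F. Rampazzo, Rotational controls and uniqueness of constrained viscosity solutions of Hamilton-Jacobi PDE. arXiv:2110.08530.

[11] A. Daniilidis and C.H.J. Pang, Continuity and differentiability of set-valued maps revisited in the light of tame geometry. *J. London Math. Soc.* **83** (2011) 637–658.

[12] H. Frankowska, Lower semicontinuous solutions of Hamilton-Jacobi-Bellman equations. *SIAM J. Control Optim.* **31** (1993) 257–272.

[13] H. Frankowska and S. Plaskacz, Semicontinuous solutions of Hamilton-Jacobi-Bellman equations with degenerate state constraints. *J. Math. Anal. Appl.* **251** (2000) 818–838.

[14] H. Frankowska and R.B. Vinter, Existence of neighboring feasible trajectories: applications to dynamic programming for state-constrained optimal control problems. *J. Optim. Theory Appl.* **104** (2000) 21–40.

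[15] C. Hermosilla, R. Vinter and H. Zidani, Hamilton-Jacobi-Bellman equations for optimal control processes with convex state constraints. *Systems Control Lett.* **109** (2017) 30–36.

[16] C. Hermosilla, P.R. Wolenski and H. Zidani, The Mayer and minimum time problems with stratified state constraints. *Set-Valued Var. Anal.* **26** (2018) 643–662.

[17] C. Hermosilla and H. Zidani, Infinite horizon problems on stratifiable state-constraints sets. *J. Differential Equations* **258** (2015) 1430–1460.

[18] H. Ishii and S. Koike, A new formulation of state constraint problems for first-order PDEs. *SIAM J. Control Optim.* **34** (1996) 554–571.

[19] H.M. Soner, Optimal control with state-space constraint I. *SIAM J. Control Optim.* **24** (1986) 552–561.
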